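\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=2.5cm,right=2.5cm,top=3.5cm,bottom=3cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\def\R{\mathbb{R}}
\def\e{\varepsilon}
\def\nn{|\!|\!|}
\def\cA{\mathcal A}
\def\cS{\mathcal S}
\def\cH{\mathcal H}
\def\cK{\mathcal K}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Forward-backward approximation at the exact optimal rate]{Forward-backward approximation of monotone evolution equations at the exact optimal rate, uniformly in time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how accurately the solutions of $-\dot u\in(A+B)u$, with $A$ maximal monotone and $B$ cocoercive on a Hilbert space, can be computed from resolvents of $A$ and values of $B$. First, we construct a forward-backward scheme with universal coefficients that reaches time $t$ in $O(t/h)$ steps and has error $O(h)$ on the whole half-line. The constants are absolute, and the only assumption on the initial point is that it lies in the domain of $A$. Second, we deduce that the minimax error for approximating a nonlinear contraction semigroup with $n$ resolvents is exactly of order $1/n$, with no logarithmic loss, whereas the exponential formula gives $1/\sqrt n$. In infinite dimension, randomization cannot improve this order, even for convex gradient flows. Third, we obtain iterations that are asymptotically equivalent to the evolution equation and reach time $t$ in a number of steps arbitrarily close to linear in $t$. Square-summable step sizes need a superquadratic number.
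\end{abstract}

\maketitle

\section{Introduction}

The semigroup $(\cS_t)_{t\ge0}$ that solves a differential inclusion $-\dot u\in Au$, with $A$ maximal monotone, is usually accessed through the resolvents $J_\lambda=(I+\lambda A)^{-1}$. The link is the exponential formula. By the estimates of Crandall and Liggett \cite{CraLig} and Kobayashi \cite{Kob}, the distance from $J_{t/n}^nu_0$ to $\cS_tu_0$ is $O(t/\sqrt n)$ for $u_0\in D(A)$. Rulla \cite{Rul} showed that the exponent $1/2$ is sharp for this formula in Hilbert spaces. It improves to $1$ when $A$ is a subdifferential \cite{Rul,NSV}. For linear operators, better rational approximations go back to Brenner and Thom\'ee \cite{BreTho}, and Pad\'e approximants of degree $n$ attain $O(t/n)$ for contraction semigroups on Hilbert spaces \cite{EgeRoz}; see \cite{GomTom} for recent developments. For nonlinear operators, multistep and Runge-Kutta methods are known to converge \cite{Nev,EmmTha}, but we know of no published rate better than $n^{-1/2}$ without additional structure or regularity.

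Long time intervals pose a further difficulty. If $A$ is the rotation by a right angle in the plane, the solutions run along circles, while resolvent iterations with a constant step size tend to zero. Approximation on the whole half-line has therefore been obtained when the solution converges strongly \cite{Nev}, or when the step sizes are square-summable. The second approach, due to Passty \cite{Pas} and to Miyadera and Kobayasi \cite{MiyKob}, shows that the iterations and the semigroup have the same convergence properties. Its price is that the number of steps needed to reach time $t$ grows faster than $t^2$.

Contreras and Peypouquet \cite{ConPey} extended both theories to forward-backward iterations for a sum $A+B$, and derived them from a single inequality. With a constant step size $h$, that inequality bounds the error at time $t$ by a multiple of $\sqrt{ht}$.

Our purpose is to show that, in Hilbert spaces, $\sqrt{ht}$ can be replaced by $h$, while the number of forward-backward steps remains $O(t/h)$. To achieve this, each step is applied to a fixed affine combination of earlier points. The new bound is of first order and does not depend on the horizon. In finite horizon, it determines the complexity of the problem up to a constant factor. In infinite horizon, it removes the need for square-summable step sizes.

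The construction starts from the reflections $2J_\lambda-I$, that is, from the implicit midpoint rule. They do not damp oscillations, but they accumulate a phase error. We cancel this error by inserting Blaschke factors, which act like midpoint steps of complex length taken backwards in time. No resolvent is spent on these factors: all of them are produced at once by a suitable choice of the points at which the reflections are evaluated.

Several ingredients are classical. We compare the iterates with averages of the solution by doubling the time variable, in the manner of Kruzhkov and Kuznetsov \cite{Kuz}, and we use the energy identity of the midpoint rule \cite{BurBut}. Negative steps are used to cancel errors in composition methods \cite{Yos}. Our way of creating Blaschke factors is modelled on the effect of mass points on orthogonal polynomials \cite{PehYud}, and on reflectionless potentials \cite{ZakSha}. Products of elementary lossless factors also underlie quantum signal processing \cite{LowChu}, which treats linear unitary evolutions.

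Section \ref{S:scheme} describes the scheme and states the main inequality. Its consequences in finite and infinite horizon are drawn in Sections \ref{S:finite} and \ref{S:infinite}. In Section \ref{S:proof}, the inequality is reduced to a statement about rational functions, which is proved in Section \ref{S:construction}.

\section{Forward-backward iterations with memory}\label{S:scheme}

Throughout, $H$ is a real Hilbert space, $A:H\to2^H$ is maximal monotone, $J_\lambda=(I+\lambda A)^{-1}$, and $B:H\to H$ is cocoercive with parameter $\theta>0$:
$$\langle x-y,Bx-By\rangle\ge\theta\|Bx-By\|^2,\qquad x,y\in H.$$
If $B=0$, then $\theta$ may be taken arbitrarily large. For $0<\lambda\le2\theta$, both $I-\lambda B$ and $T_\lambda=J_\lambda\circ(I-\lambda B)$ are nonexpansive. The sum $\cA=A+B$ is maximal monotone, and generates a semigroup $(\cS_t)$ of nonexpansive maps on $\overline{D(A)}$. Set $\nn\cA x\nn=\min\{\|v\|:v\in\cA x\}$. By \cite[Th\'eor\`eme 3.1]{Bre}, if $u_0\in D(A)$, then $u(t)=\cS_tu_0$ stays in $D(A)$, is Lipschitz-continuous with constant $\nn\cA u_0\nn$, satisfies $\nn\cA u(t)\nn\le\nn\cA u_0\nn$, and solves $-\dot u\in\cA u$ almost everywhere.

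Consider positive numbers $(\lambda_k)_{k\ge1}$ and real numbers $(\gamma_{kj})_{1\le j<k}$. Given a {\it scale} $h>0$ and a point $x_0\in H$, put $y_0=x_0$ and, for $k\ge1$,
\begin{equation}\label{E:scheme}
\left\{\begin{aligned}
\xi_k&=x_0+\sum_{j=1}^{k-1}\gamma_{kj}(x_j-\xi_j),\\
y_k&=J_{h\lambda_k}(\xi_k-h\lambda_kBy_{k-1}),\\
x_k&=J_{h\lambda_k}(\xi_k-h\lambda_kBy_k).
\end{aligned}\right.
\end{equation}
A step uses two resolvents and one new value of $B$. When $B=0$, we have $x_k=y_k$ and one resolvent suffices. The following is our main result.

\begin{thm}\label{T:main}
There exist a constant $C_0\ge1$, step sizes $\lambda_k\in(0,1]$, a bounded array $(\gamma_{kj})$, and times $0=t_0<t_1<\cdots$ with
$$t_k-t_{k-1}\le1\qquad\hbox{and}\qquad t_k\ge k/C_0,$$
none of which depends on $H$, $A$ or $B$, such that the following holds. For all $0<h\le\theta/C_0$, $x_0\in H$ and $u_0\in D(A)$, the sequence defined by \eqref{E:scheme} satisfies
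\begin{equation}\label{E:main}
\sup_{k\ge0}\|x_k-\cS_{ht_k}u_0\|\le C_0\big(\|x_0-u_0\|+h\,\nn(A+B)u_0\nn\big).
\end{equation}
\end{thm}

For two sequences with scales $h$ and $\hat h$, this yields
$$\|x_k-\hat x_l\|\le C_0\big(\|x_0-u_0\|+\|\hat x_0-u_0\|\big)+\nn\cA u_0\nn\big(|ht_k-\hat ht_l|+C_0(h+\hat h)\big).$$
This is an inequality of the type found by Kobayashi \cite{Kob} and extended to forward-backward iterations in \cite{ConPey}. There, the term corresponding to $C_0(h+\hat h)$ is $(kh^2+l\hat h^2)^{1/2}$, which grows with the number of steps.

\begin{rem}
We count evaluations of the resolvents and of $B$, not linear operations or storage. The scheme uses all earlier points, and the constant $C_0$ given by the proof is large, so no claim is made about practical efficiency. Unlike the results of \cite{ConPey}, ours rely on the inner product.
\end{rem}

\section{Optimal approximation in finite horizon}\label{S:finite}

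Taking $x_0=u_0$ and $h=t/t_n\le C_0t/n$ in Theorem \ref{T:main} gives a first-order substitute for the exponential formula.

\begin{cor}\label{C:finite}
Let $u_0\in D(A)$, $t>0$ and $n\ge C_0^2t/\theta$. Then $n$ steps of \eqref{E:scheme} produce a point $x_n$ with
$$\|x_n-\cS_tu_0\|\le C_0^2\,\frac tn\,\nn(A+B)u_0\nn.$$
\end{cor}

We now show that no method does better, already for $B=0$. An {\it algorithm with $n$ calls} selects a pair $(\lambda,x)\in(0,\infty)\times H$ and receives $J_\lambda x$. It does so $n$ times, and then returns a point of $H$. Each choice may depend arbitrarily on the earlier answers and, for a {\it randomized} algorithm, on a random seed. Its error is the supremum of the (expected) distance from its output to $\cS_10$, over all maximal monotone $A$ with $0\in D(A)$ and $\nn A0\nn\le1$. Let $e_n(H)$ and $e_n^{\rm ran}(H)$ be the infima of the errors of deterministic and of randomized algorithms, respectively.

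\begin{thm}\label{T:minimax}
There is an absolute constant $c>0$ such that, for all $n\ge1$ and $H\ne\{0\}$,
$$\frac cn\le e_n(H)\le\frac{C_0^2}{n}.$$
The same bounds hold for $e_n^{\rm ran}(H)$ if $\dim H\ge2n+1$. The lower bounds remain valid if $A$ is required to be a subdifferential.
\end{thm}

\begin{proof}
The upper bounds follow from Corollary \ref{C:finite}. For the lower bounds we use the usual adversary arguments. We work in a finite-dimensional subspace, and let the operators act as zero on the orthogonal component.

{\it Deterministic algorithms.} Run the algorithm on $A_0r=r-1$, $r\in\R$. Let $0=r_0<\dots<r_m=1/2$ consist of $0$, $1/2$ and the answers lying between them, so that $m\le n+1$. Let $A_1$ be the maximal monotone graph that equals $r_i-1$ on $(r_i,r_{i+1})$ and coincides with $A_0$ outside $[0,1/2]$. Every answer $r$ satisfies $A_0r\in A_1r$, so the algorithm has the same output for both operators. The solution for $A_0$ reaches $1/2$ at time $\log2$. The solution for $A_1$ arrives earlier, by
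$$g=\sum_i\int_{r_i}^{r_{i+1}}\Big(\frac1{1-r}-\frac1{1-r_i}\Big)dr\ge\frac12\sum_i(r_{i+1}-r_i)^2\ge\frac1{8(n+1)}.$$
At time $1$ they differ by $e^{-1}(1-e^{-g})$, and the error is at least half of this.

{\it Randomized algorithms.} Set $N=2n$, $\eta=1/(8N)$, $\e=\eta^{3/2}$ and $r_k=3k\eta$. For $\sigma\in\{-1,1\}^N$ and $(r,z)\in\R\times[-\e,\e]^N$, define
$$f_0=\tfrac12(r-1)^2,\qquad g_k=\Big[\tfrac{\eta^2}4\big(1-\tfrac{\sigma_kz_k}{\e}\big)-\tfrac12(r-r_k)^2\Big]_+,\qquad f_\sigma=f_0+\sum_{k=1}^Ng_k,$$
with $f_0=f_\sigma=+\infty$ elsewhere. Each $g_k$ vanishes outside the window $|r-r_k|<\eta$, and the windows have disjoint closures. Hence $f_\sigma$ is the maximum of $f_0$ and $N$ affine functions, and is convex. Take $A=\partial f_\sigma$.

Along the solution starting at $0$, we have $1/2\le\dot r\le1$ while $r\le1/2$, so every window is crossed by time $1$. Each $\sigma_kz_k$ is nondecreasing. It has derivative $\eta^2/(4\e)$ while $|r-r_k|<\eta/2$ and $\sigma_kz_k<\e/2$. The first of these conditions holds for a time at least $\eta$. Therefore $\sigma_kz_k(1)\ge\e/4$.

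Next, each call depends on at most one sign, whose index is determined by the query. Indeed, let $p$ be the answer for $\partial f_0$. If $p$ is in no window, it is also the answer for $\partial f_\sigma$, because $f_\sigma\ge f_0$ with equality at $p$. If $p$ is in window $k$, let $p'$ be the answer for $\partial(f_0+g_k)$. Then $p'$ is in the closure of that window, since otherwise it would be a local, hence global, solution of the proximal problem for $f_0$. Thus $f_\sigma\ge f_0+g_k$ with equality at $p'$, and $p'$ is the answer for $\partial f_\sigma$.

Choose $\sigma$ uniformly at random, and condition on the seed and on the signs consulted. At least $n$ signs remain uniformly distributed. For each of them, the corresponding coordinate of the output is wrong by at least $\e/4$ with probability at least $1/2$. By the Cauchy-Schwarz inequality, the expected error is at least $n\e/(8\sqrt N)$, which is a constant multiple of $1/n$.
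\end{proof}

\section{Approximation in infinite horizon}\label{S:infinite}

Since \eqref{E:main} does not involve the horizon, every trajectory is a uniform limit of discrete ones on $[0,\infty)$, whether or not it converges or is bounded.

\begin{cor}\label{C:uniform}
Let $x_0\in\overline{D(A)}$ and $0<h\le\theta/C_0$, and set $v_h(t)=x_k$ for $ht_k\le t<ht_{k+1}$. Then
$$\sup_{t\ge0}\|v_h(t)-\cS_tx_0\|\le(2C_0+2)\,\|x_0-(I+h\cA)^{-1}x_0\|,$$
and the right-hand side tends to $0$ as $h\to0$.
\end{cor}

\begin{proof}
Apply \eqref{E:main} with $u_0=(I+h\cA)^{-1}x_0$, for which $h\nn\cA u_0\nn\le\|x_0-u_0\|$. Then use the Lipschitz continuity of $t\mapsto\cS_tu_0$ and the nonexpansiveness of $\cS_t$. The limit is \cite[Th\'eor\`eme 2.2]{Bre}.
\end{proof}

To obtain exact asymptotic equivalence, it is enough to reduce the scale from time to time, as rarely as we wish. Let $q=1/(4C_0+2)$, $0<h\le\theta/C_0$ and $h_i=q^ih$. Fix positive integers $(n_i)_{i\ge0}$ with $\sum_iq^in_i=\infty$, and set $\tau_0=0$ and $\tau_{i+1}=\tau_i+h_it_{n_i}$, so that $\tau_i\to\infty$. Given $z_0\in D(A)$, let $(x^i_k)_{0\le k\le n_i}$ be generated by \eqref{E:scheme} from $z_i$ with scale $h_i$, and let $z_{i+1}=T_{h_i}x^i_{n_i}$. Finally, define
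$$v(t)=x^i_k\qquad\hbox{for }\ \tau_i+h_it_k\le t<\tau_i+h_it_{k+1},\quad0\le k<n_i.$$

\begin{thm}\label{T:equivalence}
For $t\ge s\ge\tau_i$, we have
\begin{equation}\label{E:almost}
\|v(t)-\cS_{t-s}v(s)\|\le4(C_0+1)\,2^{-i}h\,\nn\cA z_0\nn.
\end{equation}
In particular, $v$ is an almost-orbit of $(\cS_t)$ in the sense of \cite{MiyKob}. Moreover, the following are equivalent:
\begin{itemize}
\item[i)] $\cS_tz$ has a strong (weak) limit as $t\to\infty$, for every $z\in\overline{D(A)}$.
\item[ii)] $v(t)$ has a strong (weak) limit as $t\to\infty$, for every $z_0\in D(A)$ and $0<h\le\theta/C_0$.
\end{itemize}
Given $h$ and a nondecreasing unbounded function $\phi:[0,\infty)\to[1,\infty)$, the $n_i$ can be chosen, independently of the operators, so that at most $C_0t\phi(t)/h$ steps of \eqref{E:scheme} are taken up to any time $t$.
\end{thm}

\begin{proof}
Write $V_i=\nn\cA z_i\nn$, $x=x^i_{n_i}$ and $y=\cS_{\tau_{i+1}-\tau_i}z_i$. We have $\|x-y\|\le C_0h_iV_i$ and $\|T_{h_i}y-y\|\le h_i\nn\cA y\nn\le h_iV_i$. Hence
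$$\|z_{i+1}-y\|\le(C_0+1)h_iV_i,\qquad\|z_{i+1}-x\|\le(2C_0+1)h_iV_i.$$
Since $(I-h_iB)x-(I-h_iB)z_{i+1}\in h_i\cA z_{i+1}$, it follows that $V_{i+1}\le(2C_0+1)V_i$, and so $h_iV_i\le2^{-i}hV_0$. On $[\tau_i,\tau_{i+1})$ we also have $\|v(t)-\cS_{t-\tau_i}z_i\|\le(C_0+1)h_iV_i$. Adding these bounds gives
$$\|v(t)-\cS_{t-\tau_i}z_i\|\le2(C_0+1)2^{-i}hV_0\qquad\hbox{for all }t\ge\tau_i.$$
Using this at $s$ and at $t$, we obtain \eqref{E:almost}.

A curve converges strongly (weakly) if, for every $\e>0$, it is eventually within $\e$ of a curve that does. Letting $i\to\infty$ in the last display shows that i) implies ii). Taking $i=0$ and letting $h\to0$ shows that ii) implies i), first on $D(A)$ and then on its closure.

For the last statement, choose each $n_i$ so large that $\tau_{i+1}\ge i+1$ and $\phi(\tau_{i+1})\ge q^{-i-1}$. As $k\le C_0t_k$, the number of steps up to a time $t\in[\tau_i,\tau_{i+1})$ is at most $C_0t/h_i\le C_0t\phi(t)/h$.
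\end{proof}

By comparison, the sum of the first $n$ terms of a square-summable sequence is $o(\sqrt n)$. The equivalence results of \cite{Pas,MiyKob,ConPey} thus concern iterations that need a superquadratic number of steps to reach time $t$.

\section{Proof of the main inequality}\label{S:proof}

A meromorphic function $G$ is called {\it real} if $G(\bar z)=\overline{G(z)}$. We write $|\cdot|$ for the Euclidean norm of $\mathbb C^d$ and set
$$w_\lambda(z)=\frac{1+\lambda z}{1-\lambda z},\qquad[G]=\max_{0\le p\le4}\ \max_{|\omega|\le1/2}|G^{(p)}(i\omega)|.$$
The coefficients of the scheme come from the following result, which involves no operators.

\begin{prop}\label{P:design}
There are $M\ge1$ and sequences $(\lambda_k)_{k\ge1}$, $(t_k)_{k\ge0}$, with $t_0=0$ and
\begin{equation}\label{E:steps}
0<\lambda_k\le1,\qquad\lambda_{k+1}\le3\lambda_k,\qquad\lambda_k/2\le t_k-t_{k-1}\le\lambda_k,\qquad t_k\ge k/M,
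\end{equation}
that have the following property. For each $n$, there are an integer $d$, unit vectors $a_1,\dots,a_n\in\R^d$, and a vector $\Psi_0$ of $d$ real rational functions without poles on $i\R$, such that the functions
\begin{equation}\label{E:Psi}
\Psi_k=\Psi_{k-1}+(w_{\lambda_k}-1)\,a_ka_k^T\Psi_{k-1}
\end{equation}
satisfy $[e^{-t_kz}\Psi_k]\le M$ for $0\le k\le n$, and $|a_k^T\Psi_0(0)|\ge1/2$ for $1\le k\le n$.
\end{prop}

We assume this for now. In this section, $C$ denotes absolute constants. In particular, they do not depend on $n$ or $d$.

\subsection*{Test densities}
Let $\rho$ be the probability density proportional to $S(s/4)^4+S(s/4+\pi/2)^4$, where $S(x)=\sin(x)/x$. It is bounded above and below by positive multiples of $(1+|s|)^{-4}$, and its Fourier transform $\hat\rho(\omega)=\int\rho(s)e^{i\omega s}ds$ is supported in $[-1,1]$. For $\delta\ge4$, put $\rho^\delta(s)=\delta^{-1}\rho(s/\delta)$. If $G$ is real, scalar or vector valued, and holomorphic near $i\R$, let $\rho[G]$ be the real function with Fourier transform $G(i\omega)\hat\rho(\delta\omega)$. Then
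$$\int\rho[G]=G(0),\qquad\rho[zG]=-\rho[G]',\qquad\rho[e^{tz}G]=\rho[G](\cdot-t).$$

\begin{lem}\label{L:density}
We have $|\rho[G]-G(0)\rho^\delta|\le C\delta^{-1}[G]\,\rho^\delta$ on $\R$.
\end{lem}

\begin{proof}
Fix $\chi\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$. The function $(G(i\omega/\delta)-G(0))\chi(\omega)$ and its first four derivatives are bounded by $C[G]/\delta$. It is thus the Fourier transform of a function $\kappa$ with $|\kappa(s)|\le C\delta^{-1}[G](1+|s|)^{-4}$. Hence $|\kappa*\rho|\le C\delta^{-1}[G]\rho$, which is the assertion after rescaling.
\end{proof}

Fix $n$ and the data of Proposition \ref{P:design}. The vector $m=\Psi_k(0)$ does not depend on $k$, and $\mu_k=a_k^Tm$ satisfies $1/2\le|\mu_k|\le M$. Define
$$Y_k=\frac{a_k^T\Psi_{k-1}}{\mu_k(1-\lambda_kz)},\qquad\rho_k=\rho[Y_k].$$
Then $Y_k(0)=1$, $[e^{-t_kz}Y_k]\le C$, and \eqref{E:Psi} gives
\begin{equation}\label{E:Psi_mid}
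\Psi_k-\Psi_{k-1}=2\lambda_k\mu_k\,zY_k\,a_k,\qquad a_k^T(\Psi_k+\Psi_{k-1})=2\mu_kY_k.
\end{equation}
By Lemma \ref{L:density}, we can fix an absolute constant $\delta$ for which
\begin{equation}\label{E:densities}
C^{-1}(1+|s-t_k|)^{-4}\le\rho_k(s)\le C(1+|s-t_k|)^{-4},\qquad|\rho[\Psi_k](s)|\le C(1+|s-t_k|)^{-4}.
\end{equation}
In particular, each $\rho_k$ is a probability density. This positivity is what allows us to use monotonicity.

\begin{proof}[Proof of Theorem \ref{T:main}]
Keeping $n$ fixed, we first prove \eqref{E:main} for $k\le n$ with the coefficients
$$\gamma_{kj}=2\,\frac{\mu_j}{\mu_k}\,a_k^Ta_j.$$
Replacing $(A,B,\theta)$ by $(hA,hB,\theta/h)$ and translating, we may assume that $h=1$, $u_0=0$ and $\theta\ge C_0$. Let $v_0$ be the element of least norm of $\cA0$, and put $R=\|x_0\|+\|v_0\|$. Set $u(s)=\cS_s0$ for $s\ge0$ and $u(s)=0$ for $s<0$. This function is $R$-Lipschitz, and
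\begin{equation}\label{E:u}
-\dot u(s)+\mathbf 1_{s<0}\,v_0-Bu(s)\in Au(s)\qquad\hbox{for almost every }s\in\R.
\end{equation}

{\it Step 1: an energy identity.} In $\R^d\otimes H=H^d$, define
$$X_k=m\otimes x_0+2\sum_{j=1}^k\mu_ja_j\otimes(x_j-\xi_j),\qquad U_k=\int\rho[\Psi_k](s)\otimes u(s)\,ds.$$
The choice of $\gamma_{kj}$ means that $a_k^TX_{k-1}=\mu_k\xi_k$. Put $F_k=(x_k-\xi_k)/\lambda_k$. Using \eqref{E:Psi_mid} and integrating by parts, we get
\begin{equation}\label{E:XU}
\begin{aligned}
X_k-X_{k-1}&=2\lambda_k\mu_k\,a_k\otimes F_k,&\qquad a_k^T(X_k+X_{k-1})&=2\mu_kx_k,\\
U_k-U_{k-1}&=2\lambda_k\mu_k\,a_k\otimes\textstyle\int\rho_k\dot u,&a_k^T(U_k+U_{k-1})&=2\mu_k\textstyle\int\rho_ku.
\end{aligned}
\end{equation}
Consider
$$\Phi_k=\|X_k\|^2-2\langle X_k,U_k\rangle+\int m^T\rho[\Psi_k]\,\|u\|^2.$$
By \eqref{E:Psi_mid} and \eqref{E:XU}, the increments of its three terms are $4\lambda_k\mu_k^2$ times
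$$\langle x_k,F_k\rangle,\qquad-\int\rho_k\big(\langle F_k,u\rangle+\langle x_k,\dot u\rangle\big),\qquad\int\rho_k\langle u,\dot u\rangle,$$
respectively. Therefore, with $\pi_k=4\lambda_k\mu_k^2\rho_k$,
\begin{equation}\label{E:energy}
\Phi_k-\Phi_{k-1}=\int\pi_k(s)\,\langle x_k-u(s),F_k-\dot u(s)\rangle\,ds.
\end{equation}
Moreover, since $\int\rho[\Psi_k]=m$,
$$\Phi_k-\|X_k-U_k\|^2=\frac12\iint\rho[\Psi_k](s)^T\rho[\Psi_k](s')\,\|u(s)-u(s')\|^2\,ds\,ds',$$
and this is at most $CR^2$ in absolute value, by \eqref{E:densities}. Also, $\Phi_0\le CR^2$. Let $\mathcal E=\max_{0\le k\le n}\|X_k-U_k\|$. The right-hand column of \eqref{E:XU} gives $\|x_k-\int\rho_ku\|\le2\mathcal E$, whence
\begin{equation}\label{E:stage}
\|x_k-u(t_k)\|\le2\mathcal E+CR.
\end{equation}

{\it Step 2: monotonicity.} Put $\beta_k(s)=\|By_k-Bu(s)\|$. From \eqref{E:scheme}, we have $-F_k-By_k\in Ax_k$ and $\|x_k-y_k\|\le\|By_k-By_{k-1}\|\le\beta_k+\beta_{k-1}$. By \eqref{E:u}, the monotonicity of $A$ and the cocoercivity of $B$,
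\begin{align*}
\langle x_k-u,F_k-\dot u\rangle&\le-\langle x_k-u,By_k-Bu\rangle+\mathbf 1_{s<0}R\|x_k\|\\
&\le-\theta\beta_k^2+(\beta_k+\beta_{k-1})\beta_k+\mathbf 1_{s<0}R\|x_k\|\\
&\le-(\theta-\tfrac32)\beta_k^2+\tfrac12\beta_{k-1}^2+\mathbf 1_{s<0}R\|x_k\|.
\end{align*}
We insert this in \eqref{E:energy} and sum over $1\le k\le l$, where $l\le n$. By \eqref{E:steps} and \eqref{E:densities}, $\pi_{k+1}\le C\pi_k$. So, if $C_0$ is large enough, the terms containing the $\beta_k$ contribute at most $\frac12\int\pi_1\beta_0^2$. This is at most $CR^2$, because $\beta_0(s)\le R(1+|s|)$. By \eqref{E:densities} and \eqref{E:stage}, the other terms contribute at most
$$CR\sum_k\lambda_k(1+t_k)^{-3}\big(\mathcal E+R(1+t_k)\big)\le CR(\mathcal E+R),$$
where we used $\lambda_k\le2(t_k-t_{k-1})$. It follows that $\mathcal E^2\le CR(\mathcal E+R)$, so $\mathcal E\le CR$. Now \eqref{E:stage} gives the required bound for $k\le n$.

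{\it Step 3: removing the dependence on $n$.} The constants and the sequences $(\lambda_k)$, $(t_k)$ do not depend on $n$, and $|\gamma_{kj}|\le4M$. Along a subsequence of values of $n$, every $\gamma_{kj}$ converges. Each $x_k$ is a continuous function of finitely many coefficients, so the limit array satisfies \eqref{E:main} for all $k$ and all data.
\end{proof}

\section{Construction of the coefficients}\label{S:construction}

It remains to prove Proposition \ref{P:design}. Let $K\ge256$ be an integer, which will be taken sufficiently large. In this section, $C$ and the constants implicit in $O(\cdot)$ are absolute and do not depend on $K$.

\subsection*{The step sizes}
A {\it block of level $\ell\ge0$} consists of $K^215^\ell$ steps of size $K^{-1}3^{-\ell}$. Its {\it length}, that is, the sum of its step sizes, is $K5^\ell$. For $j\ge1$, let $\ell_j$ be the largest $\ell$ such that $16^\ell$ divides $j(j+1)$. The $j$-th {\it slot} is the concatenation of blocks of levels
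$$0,1,\dots,\ell_j-1,\quad\ell_j,\ell_j,\ell_j,\ell_j,\quad\ell_j-1,\dots,1,0.$$
Its four blocks of level $\ell_j$ are called {\it central}. Concatenating all the slots, we obtain a sequence of step sizes $(\eta_k)_{k\ge1}$ with $\eta_{k+1}\le3\eta_k$. Set
$$\sigma_k=\eta_1+\dots+\eta_k,\qquad W_k=w_{\eta_1}\cdots w_{\eta_k}.$$
For $\ell\ge1$, we have
\begin{equation}\label{E:count}
\#\{j\le J:\ell_j\ge\ell\}=\lfloor J16^{-\ell}\rfloor+\lfloor(J+1)16^{-\ell}\rfloor.
\end{equation}
Hence the first $J$ slots contain at most $\sum_\ell5K^215^\ell\cdot3J16^{-\ell}=240K^2J$ steps. Every slot has length at least $4K$, and $\ell_1=0$. Therefore
\begin{equation}\label{E:speed}
\sigma_k\ge k/(120K).
\end{equation}

\subsection*{Cancelling the phase error}
Given numbers $c_j\in(0,1]$, define
$$b_j(z)=\frac{z^2-2c_jz+1}{z^2+2c_jz+1},\qquad\Theta_j=b_1\cdots b_j,\qquad\Theta_0=1.$$
Each $b_j$ is a real Blaschke product of the right half-plane. Its two zeros have modulus $1$ and real part $c_j$.

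\begin{lem}\label{L:phase}
If $K$ is large, there are $c_j\in[4^{-\ell_j-1},1]$ and times $\hat t_k$, with $\hat t_0=0$ and $\eta_k\le\hat t_k-\hat t_{k-1}\le2\eta_k$, such that
$$|e^{-\hat t_kz}W_k(z)\Theta_\nu(z)|\le C\qquad\hbox{for }|z|\le3/4,$$
whenever step $k$ belongs to slot $j$ and $\nu\in\{j-1,j\}$.
\end{lem}

\begin{proof}
For $|z|\le2$, we have $\log w_{\eta_k}(z)-2\eta_kz=O(\eta_k^3)$. The sum of the $\eta_k^3$ over a block of level $\ell$ is $(5/9)^\ell/K$. Let $L_\ell$ be the sum of $\log w_{\eta_k}(z)-2\eta_kz$ over a slot with $\ell_j=\ell$. Then $L_0=O(1/K)$ and $L_\ell-L_{\ell-1}=O((5/9)^\ell/K)$. By \eqref{E:count},
\begin{equation}\label{E:L}
\sum_{j\le J}L_{\ell_j}=JL+O(1),\qquad\hbox{where }\ L=L_0+2\sum_{\ell\ge1}16^{-\ell}(L_\ell-L_{\ell-1}).
\end{equation}
The function $L$ is real and odd, vanishes to third order at $0$, and is $O(1/K)$ on $|z|\le2$. Letting $p$ run over odd integers, we may write
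$$L(z)=4\sum_{p\ge3}\frac{\alpha_p}pz^p,\qquad|\alpha_p|\le Cp2^{-p}/K.$$
Define $f(\varphi)=\frac2\pi\sum_{p\ge1}\alpha_p\cos p\varphi$ on $[-\pi/2,\pi/2]$, where $\alpha_1=\pi/4+O(1/K)$ is chosen so that $\int f=1$. Then $\int f(\varphi)\cos p\varphi\,d\varphi=\alpha_p$ and $|f'|\le C$. Since $|\cos p\varphi|\le p\cos\varphi$ for odd $p$, we have $\frac14\cos\varphi\le f(\varphi)\le\cos\varphi$ when $K$ is large.

Let $\varphi:[0,1]\to[-\pi/2,\pi/2]$ be the inverse of the distribution function of $f$. With $r^*=\min(r,1-r)$, we obtain
$$r^*\le1-|\sin\varphi(r)|\le\cos^2\varphi(r),\qquad|\varphi'(r)|\le C(r^*)^{-1/2},\qquad|\varphi''(r)|\le C(r^*)^{-3/2}.$$
Let $(r_j)_{j\ge0}$ be the van der Corput sequence: if $j=\sum_i\e_i2^i$ with $\e_i\in\{0,1\}$, then $r_j=\sum_i\e_i2^{-i-1}$. We choose
$$c_j=\cos\varphi(r_j).$$
As $16^{\ell_j+1}$ divides neither $j$ nor $j+1$, we have $r_j^*\ge16^{-\ell_j-1}$, and so $c_j\ge4^{-\ell_j-1}$.

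Fix $|z|\le3/4$. Then $\log b_j(z)=\Gamma(r_j)$, where
$$\Gamma(r)=-4\sum_{p\ge1}\frac{\cos p\varphi(r)}pz^p,\qquad\int_0^1\Gamma=-4\alpha_1z-L(z).$$
We have $\Gamma(0)=\Gamma(1)=0$, $|\Gamma'|\le C(r^*)^{-1/2}$ and $|\Gamma''|\le C(r^*)^{-3/2}$. The $l$-th Fourier coefficient of $\Gamma$ is therefore $O(|l|^{-3/2})$: integrate by parts once on $[0,1]$, and once more on the interval where $r^*\ge1/(2|l|)$. When $j$ runs over $2^i$ consecutive integers starting at a multiple of $2^i$, the $r_j$ form a translate of $2^{-i}\mathbb Z$ modulo $1$. Only the frequencies divisible by $2^i$ contribute to the corresponding sum of the $\Gamma(r_j)$, which is thus $2^i\int\Gamma+O(2^{-i/2})$. The set $\{0,\dots,J\}$ is a disjoint union of such ranges with distinct $i$. Hence
$$\log\Theta_J(z)=-J\big(4\alpha_1z+L(z)\big)+O(1).$$

Let $k$ be the last step of slot $J$. Together with \eqref{E:L}, this gives $\log(W_k\Theta_J)=(2\sigma_k-4\alpha_1J)z+O(1)$ on $|z|\le3/4$. By Cauchy's estimate, we may replace $2\sigma_k-4\alpha_1J$ by the derivative of the left-hand side at $0$, namely
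$$\hat t_k=2\sigma_k-4\sum_{j\le J}c_j.$$
Define the remaining $\hat t_k$ by linear interpolation with respect to $\sigma_k$. Since slots have length at least $4$, we get $\eta_k\le\hat t_k-\hat t_{k-1}\le2\eta_k$. Within one slot, $\hat t_k-2\sigma_k$ and $\log W_k-2\sigma_kz$ vary by $O(1)$, and $\log b_j=O(1)$. The result follows.
\end{proof}

\subsection*{A chain of Hilbert spaces}
Let $H^2$ be the space of real functions in the Hardy space of the right half-plane, with $\|g\|^2=\frac1{2\pi}\int|g(i\omega)|^2d\omega$. Its reproducing kernel at positive points is $1/(z+\zeta)$. Let $\Pi_j$ be the orthogonal projection onto $\cK_j=\Theta_{j-1}H^2\ominus\Theta_jH^2$. The two components of
$$e_j(z)=\Theta_{j-1}(z)\,\frac{2\sqrt{c_j}}{z^2+2c_jz+1}\binom1z$$
form an orthonormal basis of $\cK_j$. For a real function $f$, holomorphic near the zeros of $\Theta_j$, define the quotient seminorm
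$$\|f\|_j=\min\{\|g\|:g\in H^2,\ g\equiv f\bmod\Theta_j\}.$$
The congruence means that $f$ and $g$ agree at those zeros, counting multiplicities. Note that $W_k$ has neither zeros nor poles at these points.

\begin{lem}\label{L:decay}
Let $i\le j$, and suppose that the steps $k+1,\dots,k'$ include a central block of each of the slots $i,\dots,j$. Then
$$\|fW_k/W_{k'}\|_j\le C(\sigma_{k'}-\sigma_k)^{-20}\|f\|\qquad\hbox{for all }f\in\Theta_{i-1}H^2.$$
\end{lem}

\begin{proof}
Write $U=W_k/W_{k'}$, $b=b_i\cdots b_j$, $\tau=\sigma_{k'}-\sigma_k$ and $c=\min_{i\le l\le j}c_l$. Since $\tau\ge\sum_{l=i}^jK5^{\ell_l}$ and $4\le5^{9/10}$, we have
$$\sum_{l=i}^j1/c_l\le4\tau/K,\qquad c\ge\tau^{-9/10}/4.$$
Let $z$ lie on the boundary of the rectangle $c/2\le\re z\le2$, $|\operatorname{Im}z|\le2$, which surrounds the zeros of $b$. For a step size $\eta$, and for a zero $\zeta$ of $b_l$,
$$|w_\eta(z)|^{-2}=1-\frac{4\eta\re z}{|1+\eta z|^2}\le e^{-\eta\re z},\qquad\Big|\frac{z+\bar\zeta}{z-\zeta}\Big|^2=1+\frac{4c_l\re z}{|z-\zeta|^2}\le e^{16\re z/c_l},$$
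because $|z-\zeta|\ge c_l/2$. As $K\ge256$, this gives $|U/b|\le e^{-\tau c/8}$ on the boundary. Let $P$ be the sum of the principal parts of $U/b$ at the zeros of $b$. By Cauchy's formula,
$$\sup_{i\R}|P|\le Cc^{-1}e^{-\tau c/8}\le C\tau^{-20}.$$
Finally, $fbP$ belongs to $H^2$ and is congruent to $fU$ modulo $\Theta_j$.
\end{proof}

Fix $n$, and take $N$ so that the first $N$ slots contain the first $n$ steps. We place a {\it marker} $k_j$ in each slot $j\le N$, in one of two ways. In the {\it early} version, $k_j$ is the last step of the first central block. In the {\it late} version, it is the last step of the third. What follows applies to both.

For $0\le k\le n$, let $\cH_k=W_kH^2$, with the norm
\begin{equation}\label{E:norm}
\|f\|_\cH^2=\frac1{2\pi}\int|f(i\omega)|^2d\omega+\sum_{j=1}^N\|f/W_{k_j}\|_j^2.
\end{equation}
This norm does not depend on $k$, and $\cH_{k-1}$ has codimension one in $\cH_k$. For $g\in H^2$,
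$$\|W_kg\|_\cH^2=\|g\|^2+\langle Q_kg,g\rangle,\qquad\hbox{where }\ \langle Q_kg,g\rangle=\sum_{j=1}^N\|gW_k/W_{k_j}\|_j^2.$$
Here $Q_k$ is a positive semidefinite operator that vanishes on $\Theta_NH^2$. Let $\nu=\nu(k)$ be the number of markers with $k_j\le k$, and set
$$\Delta_k=Q_k(I+Q_k)^{-1}-(\Pi_1+\dots+\Pi_\nu).$$
The next lemma says that $(I+Q_k)^{-1}$ is close to the projection onto $\Theta_\nu H^2$. In other words, the factor $b_j$ is switched on as $k$ passes $k_j$.

Put $d_i=|\sigma_k-\sigma_{k_i}|$. We say that marker $i$ is {\it far from $k$} if a whole central block of slot $i$ lies among the steps $l$ with $\min(k,k_i)<l\le\max(k,k_i)$. This is true for every marker, except possibly the one in the slot containing $k$.

\begin{lem}\label{L:local}
Let $K$ be large. If marker $i$ is far from $k$, then $\|\Pi_i\Delta_k\|\le Cd_i^{-19}$. Consequently, $\|\Pi_i\Delta_k\|\le C(1+|i-\nu|)^{-19}$ for all $i\le N$.
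\end{lem}

\begin{proof}
Observe that $\sigma_{k_{j+1}}-\sigma_{k_j}\ge K$. Since $\|\Delta_k\|\le1$, the second assertion follows from the first.

Suppose $i>\nu$, and let $g\in\cK_i$. The terms with $j<i$ in $\langle Q_kg,g\rangle$ vanish, and Lemma \ref{L:decay} applies to the others. Thus
$$\|\Delta_kg\|^2=\|Q_k(I+Q_k)^{-1}g\|^2\le\langle Q_kg,g\rangle\le C\sum_{j\ge i}d_j^{-40}\|g\|^2\le Cd_i^{-38}\|g\|^2.$$
This suffices, since $\Delta_k$ is self-adjoint.

Suppose now $i\le\nu$. Consider $g\in H^2$ of the form
\begin{equation}\label{E:expansion}
g\equiv\sum_{j=1}^Nf_jW_{k_j}/W_k\ \bmod\Theta_N,\qquad f_j\in\cK_j.
\end{equation}
Since $\|f_l\|_l=\|f_l\|$, Lemma \ref{L:decay} gives
$$\|gW_k/W_{k_l}\|_l=\Big\|\sum_{j\le l}f_jW_{k_j}/W_{k_l}\Big\|_l\ge\|f_l\|-CK^{-20}\sum_{j<l}(l-j)^{-20}\|f_j\|.$$
For large $K$, Young's convolution inequality yields $\sum_j\|f_j\|^2\le4\langle Q_kg,g\rangle$. In particular, the map from $(f_j)$ to the class of $g$ modulo $\Theta_N$ is injective. Both spaces have dimension $2N$, so every $g\in H^2$ has the form \eqref{E:expansion}. Using Lemma \ref{L:decay} again,
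$$\|\Pi_ig\|\le\|g\|_i\le C\sum_{j\le i}d_j^{-20}\|f_j\|\le Cd_i^{-19}\langle Q_kg,g\rangle^{1/2}.$$
Take $g=(I+Q_k)^{-1}g'$. Then $\langle Q_kg,g\rangle\le\|g'\|^2$ and $\Pi_ig=-\Pi_i\Delta_kg'$, which proves the claim.
\end{proof}

\subsection*{From reproducing kernels to reflections}
Regard $\cH_k$ as a space of functions on $(0,1)$. Let $R_k$ be its reproducing kernel, and put $E_k(z,\zeta)=(z+\zeta)R_k(z,\zeta)$. The kernel $R_k$ is $W_k(z)W_k(\zeta)$ times the kernel of the operator $(I+Q_k)^{-1}$ on $H^2$. If $\Delta_k^{ij}$ denotes the $2\times2$ matrix of $\Pi_i\Delta_k\Pi_j$, we therefore have
\begin{equation}\label{E:kernel}
E_k(z,\zeta)=W_k(z)W_k(\zeta)\Big(\Theta_\nu(z)\Theta_\nu(\zeta)-(z+\zeta)\sum_{i,j=1}^Ne_i(z)^T\Delta_k^{ij}e_j(\zeta)\Big).
\end{equation}
We write $f\otimes g$ for the kernel $f(z)g(\zeta)$, and use three standard facts (see \cite{AglMcC}).
\begin{itemize}
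\item[(a)] The kernels of a space and of a closed subspace of codimension one differ by $\psi\otimes\psi$, where $\psi$ is a unit vector orthogonal to the subspace.
\item[(b)] If multiplication by $\phi$ is a contraction of a space with kernel $R$, then $(1-\phi\otimes\phi)R$ is positive semidefinite.
\item[(c)] If $\Psi(z)^T\Psi(\zeta)-v(z)v(\zeta)$ is positive semidefinite, then $v=a^T\Psi$ for some vector $a$ with $|a|\le1$.
\end{itemize}

\begin{lem}\label{L:chain}
Let $K$ be large. There are unit vectors $a_1,\dots,a_n$ in some $\R^d$, and vectors $\Psi_0,\dots,\Psi_n$ of real rational functions without poles on $i\R$, such that:
\begin{itemize}
\item[i)] $\Psi_k=\Psi_{k-1}+(w_{\eta_k}-1)a_ka_k^T\Psi_{k-1}$ and $\Psi_k(z)^T\Psi_k(\zeta)=E_k(z,\zeta)$.
\item[ii)] $[e^{-\hat t_kz}\Psi_k]\le C$.
\item[iii)] $(a_k^T\Psi_0(0))^2\ge1/2$ if step $k$ is in the second half of its slot, in the early version, or in the first half, in the late version.
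\end{itemize}
\end{lem}

\begin{proof}
i) For $t>0$, multiplication by $e^{-tz}$ maps $\cH_k$ into itself and increases no term of \eqref{E:norm}. Applying (b), dividing by $t$ and letting $t\to0$, we see that $E_k$ is positive semidefinite. By \eqref{E:kernel}, it is a finite sum of products of real rational functions without poles on $i\R$. Hence it is a finite sum of squares $f\otimes f$ of such functions. This defines $\Psi_0$, to which we append $n$ spare coordinates equal to zero.

By (a), $R_k-R_{k-1}=\psi_k\otimes\psi_k$, where $\psi_k\in\cH_k\setminus\cH_{k-1}$ is necessarily rational. Write $\eta=\eta_k$, $w=w_\eta$ and $v=(1-\eta z)\psi_k/\sqrt{2\eta}$. Since $(1+\eta z)(1+\eta\zeta)-(1-\eta z)(1-\eta\zeta)=2\eta(z+\zeta)$,
\begin{equation}\label{E:update}
E_k=E_{k-1}-v\otimes v+(wv)\otimes(wv).
\end{equation}
Let $\mathcal R$ be the space of real rational functions $f$ such that $f/W_{k-1}$ is finite at $1/\eta$. Then $E_{k-1}\in\mathcal R\otimes\mathcal R$ and $v\in\mathcal R$. On the other hand, $wv\notin\mathcal R$, because $\psi_k\notin\cH_{k-1}$ means that $\psi_k/W_k$ does not vanish at $1/\eta$. Choose a linear map on the real rational functions that is the identity on $\mathcal R$ and sends $wv$ to $0$, and apply it to \eqref{E:update} in both variables. Sums of squares are preserved, so $E_{k-1}-v\otimes v$ is positive semidefinite.

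If $\Psi_{k-1}$ has been constructed, (c) gives $v=a_k^T\Psi_{k-1}$ with $|a_k|\le1$. We may take $a_k$ to vanish on the spare coordinates not yet used, and then use the $k$-th of them to make $|a_k|=1$. Define $\Psi_k$ by the formula in i). Then $\Psi_k(z)^T\Psi_k(\zeta)$ is the right-hand side of \eqref{E:update}, as required.

ii) The functions $b_j^{\pm1}$ have modulus one on $i\R$, and $[b_j^{\pm1}]\le C$. By Leibniz's rule, $[e_i/\Theta_\nu]\le C(1+|i-\nu|)^4$. Lemma \ref{L:local} gives
$$\|\Delta_k^{ij}\|\le\|\Pi_i\Delta_k\|^{1/2}\|\Pi_j\Delta_k\|^{1/2}\le C(1+|i-\nu|)^{-9}(1+|j-\nu|)^{-9}.$$
Lemma \ref{L:phase} and Cauchy's estimates give $[e^{-\hat t_kz}W_k\Theta_\nu]\le C$. Factoring $\Theta_\nu(z)\Theta_\nu(\zeta)$ out of \eqref{E:kernel}, we deduce that
$$\partial_z^p\partial_\zeta^p\big(e^{-\hat t_k(z+\zeta)}E_k(z,\zeta)\big)$$
is bounded by $C$ at $(i\omega,-i\omega)$, for $p\le4$ and $|\omega|\le1/2$. This value equals $|(e^{-\hat t_kz}\Psi_k)^{(p)}(i\omega)|^2$.

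iii) Under the stated condition, $\nu(k-1)=\nu(k)$, and all markers are far from both $k-1$ and $k$. Let step $k$ belong to a block of level $\ell$. The marker of its own slot is separated from it by a central block. Any other marker is separated from it by a central block of another slot, and by blocks of all the levels below $\ell$. Hence $d_i\ge K5^{\ell-1}$ for all $i$, both for $k-1$ and for $k$. By Lemma \ref{L:local},
$$\sum_{i,j}\|\Delta_k^{ij}\|\le C\Big(\sum_id_i^{-19/2}\Big)^2\le C(K5^\ell)^{-16},$$
and the same holds for $\Delta_{k-1}$. Now let $z=\zeta\to0$ in $R_k-R_{k-1}=\psi_k\otimes\psi_k$. Using \eqref{E:kernel}, $|e_i(0)|\le2$ and $\eta_k=K^{-1}3^{-\ell}$, we find
$$\psi_k(0)^2\ge2\eta_k-C(K5^\ell)^{-16}\ge\eta_k$$
for large $K$. Since $a_k^T\Psi_0(0)=v(0)=\psi_k(0)/\sqrt{2\eta_k}$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:design}]
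Fix $K$ large enough for the preceding lemmas. We use each step size twice:
$$\lambda_{2k-1}=\lambda_{2k}=\eta_k,\qquad t_{2k}=\hat t_k,\qquad t_{2k-1}=(\hat t_{k-1}+\hat t_k)/2.$$
These sequences do not depend on $n$, and \eqref{E:steps} follows from \eqref{E:speed} and Lemma \ref{L:phase}.

Let $(a_k^{\rm e},\Psi_k^{\rm e})$ and $(a_k^{\rm l},\Psi_k^{\rm l})$ be given by Lemma \ref{L:chain} for the early and the late version. We work in the orthogonal sum of the two Euclidean spaces, and set $\Psi_0=(\Psi_0^{\rm e},\Psi_0^{\rm l})$. Let $P_k$ be the orthogonal projection onto the plane spanned by $a_k^{\rm e}$ and $a_k^{\rm l}$. Every step is covered by iii) in one of the two versions, so $|P_k\Psi_0(0)|^2\ge1/2$. Choose an orthonormal basis $a_{2k-1},a_{2k}$ of this plane whose vectors both make an angle $\pi/4$ with $P_k\Psi_0(0)$. Both have inner product at least $1/2$ with $\Psi_0(0)$.

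With these vectors, steps $2k-1$ and $2k$ of \eqref{E:Psi} together amount to multiplication by $I+(w_{\eta_k}-1)P_k$. Hence $\Psi_{2k}=(\Psi_k^{\rm e},\Psi_k^{\rm l})$, and ii) bounds $[e^{-t_{2k}z}\Psi_{2k}]$. The bound for odd indices follows from \eqref{E:Psi}, because $[w_{\lambda_k}]\le C$ and $t_k-t_{k-1}\le1$.
\end{proof}

\end{document}
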